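# Le Cam meets Holevo: Generic Features from a Single Loss and from Quantum Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Features are generic if they are almost as good as the raw data in every learning problem. Van Rooyen and Williamson showed that this holds exactly when the data can be reconstructed from the features. Their argument needs all losses to be allowed, and it needs the data to be classical. We remove each requirement. For classical data, any one nontrivial loss already forces reconstruction, and we determine the optimal bound for every class of losses. For binary classification the optimal constant is $3/8$. For quantum data, generic features of quality $\epsilon$ have reconstruction deficiency $O(\epsilon^{2/3})$, whatever the dimension and the marginal state. The exponent $2/3$ is optimal. Finally, we show that the two requirements cannot be removed together.

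## 1 Introduction

A feature map learnt from unlabelled data is chosen before anyone knows what it will be used for. Van Rooyen and Williamson (2014) call such a map *generic of quality $\epsilon$* if it raises the Bayes risk by at most $\epsilon\|L\|_\infty$, for every loss $L$ and every experiment consistent with the unlabelled data. Their main result (their theorems 2 and 3) says that this happens if and only if some decoder in

$$X\xrightarrow{\ \text{features}\ }Z\xrightarrow{\ \text{decoder}\ }X$$

errs with probability at most $\epsilon/2$. A decoder is necessary because "name the data point" is itself one of the learning problems. This leaves open whether reconstruction is still necessary when it is not among the problems posed. Their paper ends by asking for a theory in which the class of losses is restricted.

We give such a theory. Theorem 1 determines, for every class of losses, the smallest worst case gap that is compatible with a given reconstruction error. Theorem 2 deduces that the characterization holds with "every loss" replaced by any single nontrivial loss, with a constant that does not depend on the data.

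Reconstruction is also missing from the list of learning problems when the data is quantum, since an action is a classical object and a quantum state is not. Theorem 3 shows that a good decoder still exists, with bounds free of the dimension. The linear relation between risk and deficiency becomes a power law with exponent $2/3$, and theorem 4 shows that this exponent is optimal for a single qubit. Theorem 5 shows that for quantum data one loss is no longer enough. Proofs are in the appendix.

## 2 The Learning Problem and the Feature Gap

All sets of hypotheses, data, features and actions are finite. A learning problem consists of a prior $\pi\in\mathcal P(\Theta)$, a Markov kernel $T:\Theta\rightsquigarrow X$ called the experiment, and a loss $L:\Theta\times A\to\mathbb R$. Its value $\mathcal V_L(\pi,T)$ is the least expected loss of a decision rule. The value is also the expectation, over the posterior $P$, of the concave function

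$$\underline L(P)=\min_a\mathbb E_{\theta\sim P}L(\theta,a).$$

Fix a marginal $\pi_X$ and a feature map $\phi:X\rightsquigarrow Z$. Let $\mathcal L$ be a nonempty, uniformly bounded class of losses, each with its own $\Theta$ and $A$. The worst case feature gap is

$$G_{\mathcal L}(\phi)=\sup_{L\in\mathcal L}\ \sup_{\pi,T:\,T(\pi)=\pi_X}\big[\mathcal V_L(\pi,\phi\circ T)-\mathcal V_L(\pi,T)\big].$$

We write $G_L$ when $\mathcal L=\{L\}$, and $G$ when $\mathcal L$ consists of all losses with $\|L\|_\infty\le1$. The reconstruction error and the weighted deficiency are

$$e(\phi)=1-\mathbb E_z\max_xP(x|z),\qquad \Delta(\phi)=\min_{d:Z\rightsquigarrow X}\mathbb E_{x\sim\pi_X}\|\delta_x-(d\circ\phi)(x)\|_1 .$$

In this notation the theorem of van Rooyen and Williamson reads

$$G(\phi)=\Delta(\phi)=2e(\phi).\tag{1}$$

## 3 Generic Feature Learning with Restricted Losses

Let $\nu$ be a finitely supported distribution on $\mathcal P(\Theta)$, and let $P_1,P_2,\dots$ be independent draws from it. Define

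$$J_n(L,\nu)=\mathbb E\,\underline L\Big(\frac{P_1+\dots+P_n}{n}\Big)-\mathbb E\,\underline L(P_1).$$

This is the cost of confusing $n$ data points whose posteriors are drawn at random.

**Theorem 1.** *For every class $\mathcal L$ and every $0\le\varepsilon<1$,*

$$\inf_{X,\pi_X,\phi:\ e(\phi)=\varepsilon}G_{\mathcal L}(\phi)=\inf_w\ \sup_{L\in\mathcal L,\ \nu}\ \sum_nw_nJ_n(L,\nu),$$

*where $w$ ranges over the finitely supported distributions on $\{1,2,\dots\}$ with $\sum_nw_n(1-1/n)=\varepsilon$.*

The best linear bound is governed by one number, the largest midpoint gap

$$h(\mathcal L)=\sup_{L\in\mathcal L}\ \sup_{P,Q}\Big[\underline L\Big(\frac{P+Q}2\Big)-\frac{\underline L(P)+\underline L(Q)}2\Big].$$

For a single loss, $h(L)=0$ exactly when $\underline L$ is affine, that is, when one action is optimal for all $\theta$. We call such a loss trivial, since no data is of any use for it.

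**Theorem 2.** *Let $c(\mathcal L)$ be the largest constant such that $G_{\mathcal L}(\phi)\ge c(\mathcal L)\,e(\phi)$ for all $X,\pi_X,\phi$. Then*

$$\tfrac34h(\mathcal L)\le c(\mathcal L)\le2h(\mathcal L),$$

*and both factors are attained. For the binary 0-1 loss, $c(L_{01})=3/8$.*

Together with (1), this gives for every loss

$$\tfrac34h(L)\,e(\phi)\le G_L(\phi)\le2\|L\|_\infty\,e(\phi).$$

So features that serve all experiments under one nontrivial loss serve them under every loss. For example, features that cost at most $\epsilon$ in every binary classification problem are generic of quality $16\epsilon/3$, and $16/3$ cannot be lowered.

## 4 Generic Feature Learning from Quantum Data

### 4.1 Experiments, Decoders and Deficiency

We use a model that contains both classical and quantum data. Let $\mathcal H=\bigoplus_{x\in X}\mathcal H_x$ be a finite dimensional Hilbert space, and call the summands *sectors*. A data state is a density matrix that is block diagonal with respect to the sectors. Classical data is the case $\dim\mathcal H_x=1$, and purely quantum data is the case $|X|=1$.

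The unlabelled data determines a marginal state $\rho=\bigoplus_xp_x\rho_x$, where each $\rho_x$ has trace one. We work on its support, so $\rho$ is invertible. A prior and an experiment consistent with $\rho$ amount to positive semidefinite block diagonal matrices $\sigma_\theta=\pi(\theta)T(\theta)$ with $\sum_\theta\sigma_\theta=\rho$. A decision rule is a measurement $(M_a)$, with $M_a\ge0$ and $\sum_aM_a=I$. Its risk is $\sum_{\theta,a}L(\theta,a)\operatorname{tr}M_a\sigma_\theta$.

A feature map is a channel (a completely positive trace preserving map) $\phi$ from $\mathcal H$ to a finite dimensional space $\mathcal K$. The gaps $G_L$ and $G$ are defined as before. Hypotheses, actions and losses remain classical, and the learner holds no system entangled with the data.

A decoder $d$ is a channel from $\mathcal K$ to $\mathcal H$ with block diagonal output. For a state $Y$ on a sector, let $\psi_Y$ be the projection onto a purification of $Y$. For a channel $\Lambda$ with Kraus operators $K_i$, put

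$$f(Y,\Lambda)=1-\operatorname{tr}\big[\psi_Y(\Lambda\otimes\mathrm{id})(\psi_Y)\big]=1-\sum_i|\operatorname{tr}K_iY|^2 .$$

This is one minus the entanglement fidelity (Schumacher, 1996). Define

$$e(\phi)=\min_d\sum_xp_xf(\rho_x,d\circ\phi),\qquad \Delta(\phi)=\min_d\sum_xp_x\big\|\psi_{\rho_x}-((d\circ\phi)\otimes\mathrm{id})(\psi_{\rho_x})\big\|_1 .$$

For classical data these are the quantities of section 2. In general $2e\le\Delta\le2\sqrt e$, by the standard inequalities between fidelity and trace distance.

### 4.2 Relation to Risk

**Theorem 3.** *For every marginal state and every feature map, in any dimension,*

$$\tfrac1{13}\,e(\phi)\le G(\phi)\le\Delta(\phi)\le C\,G(\phi)^{2/3},$$

*where $C$ is an absolute constant. One may take $C=10^7$.*

The middle inequality is routine. The outer ones produce a single decoder from decision rules that may differ from problem to problem. The first inequality alone would give only $\Delta=O(G^{1/2})$. In view of (1) one might hope for $\Delta=O(G)$, but this is false.

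**Theorem 4.** *Let $0<q\le1/2$. On one qubit take $\rho=\operatorname{diag}(1-q^2,q^2)$ and*

$$\phi(\sigma)=(1-q)\sigma+q\operatorname{tr}(\sigma)|1\rangle\langle1| .$$

*Then $\Delta(\phi)\ge q/6$ and $G(\phi)\le15q^{3/2}$.*

Hence the last inequality of theorem 3 is optimal up to its constant. By (1), so are the other two.

The proof of theorem 3 bounds $\Delta$ by the reconstruction error for reweighted marginals $Y$. The part of $Y$ that is upweighted by more than a factor $r$ has mass $O(1/r)$. Testing the rest in the obvious way needs losses of size $r$. We show that losses of size $\sqrt r$ suffice, if upweighted directions are tested in superposition with ordinary ones. Balancing $G\sqrt r$ against $1/r$ gives the exponent.

### 4.3 One Loss can Fail when the Data is Quantum

**Theorem 5.** *For every $n$ there are a marginal state and a feature map on $\mathbb C^{n+1}$ with $e(\phi)\ge1/2$ and, for every loss,*

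$$G_L(\phi)\le\|L\|_\infty\sqrt{|\Theta|/n}.$$

Theorem 2 therefore has no dimension free quantum analogue. A proof of theorem 3 must use problems with arbitrarily many hypotheses.

## 5 Relation to Other Work

**Restricted losses.** Van Rooyen and Williamson (2015) extend (1) to reconstruction in a metric, still quantifying over losses. Dubois et al. (2021) identify the worst case task under log loss among those with a given invariance, with the label set free to vary. Györfi et al. (2023) and Sevetlidis (2026) study lossless and loss specific features for a given joint distribution. Theorems 1 and 2 instead fix the losses and let the experiment vary. Their proofs use random labelling, as in no free lunch arguments, and the decomposition of a posterior into uniform distributions, familiar from bounds between entropy and error probability (Feder and Merhav, 1994). The idea that predicting many one bit functions of $x$ allows one to recover $x$ is old (Goldreich and Levin, 1989). What is new here is the optimal bound for every class of losses.

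**Quantum comparison of experiments.** For general pairs of quantum experiments, classical decision problems do not characterize deficiency, even when it comes to exact comparison (Matsumoto, 2014). Quantum versions of the Blackwell and Le Cam criteria therefore add ancillary systems or quantum decision problems (Shmaya, 2005; Matsumoto, 2010; Buscemi, 2012; Jenčová, 2015). Without an ancilla, Jenčová's proposition 4 simulates each measurement separately. It does not give one decoder.

**Recovery from classical information.** The closest precedent for theorem 3 is that a channel transmitting two conjugate bases also transmits a maximally entangled state (Christandl and Winter, 2005; Renes, 2016). See also Utsumi et al. (2026) on certifying entanglement recovery by classical correlations. For maximally mixed $\rho$, inequality (3) of Renes gives $e=O(G)$, and so $\Delta=O(G^{1/2})$. Theorem 3 covers every $\rho$ and raises the exponent to $2/3$.

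We borrow from that work the plan of using two complementary tasks. The passage from decoupling to decoding is that of Schumacher and Westmoreland (2002). Lemma 1 resembles the hidden state construction of Werner (1989), and lemma 2 rests on the duality between measurements and ensembles used by Koashi and Winter (2004).

## 6 Concluding Remarks and Future Work

For classical data, knowing the loss in advance changes the required reconstruction accuracy only by a factor that depends on the loss. Features that discard much of the data therefore need assumptions on the experiment. For quantum data, reconstruction is still necessary when all losses are allowed, but a bound on the number of hypotheses can remove the need for it.

We have not tried to optimize the constants in theorem 3. The marginal in theorem 4 is nearly pure, and we do not know the best exponent when $\rho$ is required to be maximally mixed.

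## Appendix

### A.1 Proof of Theorem 1

A prior and an experiment with marginal $\pi_X$ correspond to an arbitrary choice of posteriors $\eta_x\in\mathcal P(\Theta)$. The feature gap is then

$$\mathbb E_z\,\underline L\Big(\sum_xP(x|z)\eta_x\Big)-\mathbb E_x\,\underline L(\eta_x).\tag{2}$$

*Lower bound.* Fix $z$ and sort $P(\cdot|z)$ as $b_1\ge b_2\ge\cdots$, padded with zeros. This distribution is a mixture of the uniform distributions on its $n$ most likely points, with weights $w_n(z)=n(b_n-b_{n+1})$. Also $\sum_nw_n(z)/n=b_1$. Hence $w_n=\mathbb E_zw_n(z)$ satisfies $\sum_nw_n(1-1/n)=e(\phi)$.

Given $L$ and $\nu$, draw the $\eta_x$ independently from $\nu$. By concavity of $\underline L$, the expectation of (2) is at least $\sum_nw_nJ_n(L,\nu)$. So $G_{\mathcal L}(\phi)$ is at least this sum. As $w$ does not depend on $L$ or $\nu$, the lower bound follows.

*Upper bound.* Fix $w$, and let $\pi_X$ be uniform on $N$ points with $N$ large. Given $x$, let $\phi$ draw $n\sim w$ and output the set consisting of $x$ and $n-1$ other points chosen uniformly. Given its size, the output is a uniformly random subset, and the posterior is uniform on it. Thus $e(\phi)=\sum_nw_n(1-1/n)$.

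For any $\eta$, let $\nu$ be the law of $\eta_x$ under $\pi_X$. Samples of size $n$ with and without replacement can be coupled to differ with probability at most $n^2/(2N)$. So (2) is at most

$$\sum_nw_n\big(J_n(L,\nu)+\|L\|_\infty n^2/N\big).$$

Take the supremum over $L$ and $\eta$, and let $N\to\infty$. ∎

### A.2 Proof of Theorem 2

Let $\nu$ be uniform on $\{P,Q\}$. For $m\in[-1,1]$ put

$$k(m)=\underline L\big(\tfrac{1+m}2P+\tfrac{1-m}2Q\big)-\tfrac{1+m}2\underline L(P)-\tfrac{1-m}2\underline L(Q).$$

This function is concave and vanishes at $\pm1$, so $k(m)\ge k(0)(1-|m|)$. If $S_n$ is a sum of $n$ independent uniform signs, then

$$J_n(L,\nu)=\mathbb E\,k(S_n/n)\ge k(0)\big(1-\mathbb E|S_n|/n\big).$$

We claim that $1-\mathbb E|S_n|/n\ge\frac34(1-1/n)$. For $n\ge9$ this follows from $\mathbb E|S_n|\le\sqrt n$. For $n=1,\dots,8$ the left side equals

$$0,\ \tfrac12,\ \tfrac12,\ \tfrac58,\ \tfrac58,\ \tfrac{11}{16},\ \tfrac{11}{16},\ \tfrac{93}{128},$$

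and the claim holds in each case. Theorem 1 now gives $c\ge\frac34h$.

Next take $w=\delta_2$ in theorem 1. Then $\varepsilon=1/2$ and $J_2\le h$, so $c\le2h$. For the class of all losses with $\|L\|_\infty\le1$, equation (1) gives $c=2$. Playing the best action for $P$ against $(P+Q)/2$ shows that $h\le1$ for this class. So the factor $2$ is attained.

For the binary 0-1 loss, $\underline L(P)=(1-|m|)/2$ with $m=P(1)-P(-1)$. Thus $h=1/2$ and

$$J_3=\tfrac16\,\mathbb E\big[|m_1|+|m_2|+|m_3|-|m_1+m_2+m_3|\big].$$

The bracket is twice the smaller of the total positive part and the total negative part, so it is at most $2$. It vanishes when the $m_i$ are all nonnegative or all negative, which has probability at least $1/4$. Hence $J_3\le1/4$ for every $\nu$. Taking $w=\delta_3$, for which $\varepsilon=2/3$, gives $c(L_{01})\le3/8=\frac34h$. ∎

### A.3 From Feature Gaps to Decompositions

For positive semidefinite matrices of any trace, the Bures distance is defined by

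$$d_B(\alpha,\beta)^2=\operatorname{tr}\alpha+\operatorname{tr}\beta-2\|\alpha^{1/2}\beta^{1/2}\|_1 .$$

We use the following standard facts (see Watrous, 2018, chapter 3).

- **(B1)** $d_B$ is a metric and does not increase under channels. Its square is homogeneous of degree one, jointly convex, and additive over direct sums.
- **(B2)** (Uhlmann) $d_B$ is the least distance between purifications. Given purifications of both matrices, it is attained by applying an isometry from the first purifying space to the second, enlarged if necessary.
- **(B3)** (Fuchs and Caves) If $\alpha$ is invertible, there is an orthonormal basis in which $d_B(\alpha,\beta)^2=\sum_i(\sqrt{\alpha_{ii}}-\sqrt{\beta_{ii}})^2$.

Fix $\rho$ and $\phi$, and put $g=G(\phi)/\ln2$. Our first lemma turns matrix payoffs into learning problems with marginal $\rho$.

**Lemma 1.** *Let $B_a$ be finitely many block diagonal Hermitian matrices with $\|B_a\|_1\le b$, and let $W_a=\rho^{1/2}B_a\rho^{1/2}$. For every measurement $M$ on $\mathcal H$ there is a measurement $N$ on $\mathcal K$ with*

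$$\sum_a\operatorname{tr}N_a\phi(W_a)\ge\sum_a\operatorname{tr}M_aW_a-bg .$$

*Proof.* Diagonalize $B_a=\sum_i\lambda_{ai}v_{ai}v_{ai}^*$. Let $\gamma$ be a standard complex Gaussian vector in $\mathcal H$, so that $\mathbb E\gamma\gamma^*=I$. Put $s_{ai}=\operatorname{sign}(|v_{ai}^*\gamma|^2-\ln2)$.

The variable $|v_{ai}^*\gamma|^2$ is exponential with mean one, so $\mathbb Es_{ai}=0$ and $\mathbb E[s_{ai}|v_{ai}^*\gamma|^2]=\ln2$. The component of $\gamma$ orthogonal to $v_{ai}$ is centred and independent of $v_{ai}^*\gamma$. Therefore

$$\mathbb E[s_{ai}\gamma\gamma^*]=(\ln2)\,v_{ai}v_{ai}^* .$$

Let $\Theta$ be the set of sign arrays. Let $\sigma_\theta$ be the block diagonal part of $\rho^{1/2}\mathbb E[\mathbf 1(s=\theta)\gamma\gamma^*]\rho^{1/2}$, and put $L(\theta,a)=-\sum_i\lambda_{ai}\theta_{ai}/\ln2$. Then

$$\sum_\theta\sigma_\theta=\rho,\qquad\sum_\theta L(\theta,a)\sigma_\theta=-W_a,\qquad\|L\|_\infty\le b/\ln2 .$$

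The claim follows from the definition of $G$. ∎

Call a state $Y_x$ on $\mathcal H_x$ *admissible* if $\operatorname{tr}Y_x^2\rho_x^{-1}\le4$, that is, if $\|\rho_x^{-1/2}Y_x\|_2\le2$. The admissible states form a compact convex set containing $\rho_x$.

Until the end of section A.5, fix admissible states $Y_x$ and put $Y=\bigoplus_xp_xY_x$. Choose an orthonormal eigenbasis $|j\rangle$ of each $Y_x$, with eigenvalues $y_j$. Complex conjugation refers to this basis.

Let $R=\bigoplus_xR_x$ be a copy of the support of $Y$, and let $V:\mathcal H\to\mathcal K\otimes\mathcal E$ be a Stinespring isometry for $\phi$. Define

$$\Psi_x=\sum_{j\text{ in sector }x}\sqrt{y_j}\,|j\rangle\otimes V|j\rangle,\qquad\Psi=\sum_x\sqrt{p_x}\,\Psi_x,\qquad\omega=\operatorname{tr}_{\mathcal K}\Psi\Psi^* .$$

So $\omega$ is a state on $R\otimes\mathcal E$. On $R_x$ define the norm $[v]=\|\rho_x^{-1/2}Y_x^{1/2}\bar v\|$, and put $c_j=[\,|j\rangle\,]^2$. In every sector,

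$$\sum_jy_j=1,\qquad\sum_jy_jc_j=\operatorname{tr}Y_x^2\rho_x^{-1}\le4.\tag{3}$$

Let $u\in R_x$ be nonzero, and put $v=u/\|u\|$. We say that $u$ has *price at most $b$* if there is $\ell\in R_x$ with

$$\ell^*v=1,\qquad[\ell]\,[2v-\ell]\le b .$$

Taking $\ell=v$ shows that the price is at most $[v]^2$.

A *frame* for sector $x$ is a finite family of nonzero vectors $u_a\in R_x$ with $\sum_au_au_a^*=Y_x$. When a frame is given in every sector, sums over $a$ run over all of them, and $x$ denotes the sector of $a$.

**Lemma 2.** *Suppose each sector has a frame whose vectors have price at most $b$, apart from exceptional vectors of total squared length at most $m$. Then there are $t_a\ge0$ on $\mathcal E$ with*

$$d_B\Big(\omega,\ \sum_ap_x\,u_au_a^*\otimes t_a\Big)^2\le bg+m .$$

*Proof.* Put $v_a=u_a/\|u_a\|$. For exceptional $a$ let $O_a=0$. Otherwise let $\ell_a$ witness the price, and put

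$$O_a=v_av_a^*-(v_a-\ell_a)(v_a-\ell_a)^*=(v_a-\tfrac12\ell_a)\ell_a^*+\ell_a(v_a-\tfrac12\ell_a)^* .$$

Always $O_a\le v_av_a^*$, and $v_a^*O_av_a=1$ unless $a$ is exceptional. Let $W_a=Y^{1/2}\bar O_aY^{1/2}$. The second expression for $O_a$ gives $\|\rho^{-1/2}W_a\rho^{-1/2}\|_1\le b$.

The matrices $M_a=Y_x^{-1/2}\bar u_a\bar u_a^*Y_x^{-1/2}$, with inverses taken on the support, sum to the support projection of $Y$. Add the complementary projection to one of them to obtain a measurement. It satisfies $\sum_a\operatorname{tr}M_aW_a\ge1-m$. Lemma 1 then provides a measurement $N$ with

$$\sum_a\Psi^*(v_av_a^*\otimes N_a\otimes I)\Psi\ \ge\ \sum_a\Psi^*(O_a\otimes N_a\otimes I)\Psi=\sum_a\operatorname{tr}N_a\phi(W_a)\ \ge\ 1-m-bg .$$

The unit vector $\sum_a|a\rangle\otimes N_a^{1/2}\Psi$ purifies $\omega$. By the last display, the projection $\sum_a|a\rangle\langle a|\otimes v_av_a^*$ moves it by a squared distance of at most $bg+m$. The marginal of the projected vector on $R\otimes\mathcal E$ has the required form. Now apply (B2). ∎

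### A.4 Frames of Low Price

The eigenbasis of $Y_x$ is a frame whose members can be told apart perfectly, but their prices may be large. The next lemma lowers the prices and keeps the members nearly distinguishable. For a set $\Gamma$ of indices, its *weight* is $y_\Gamma=\sum_{k\in\Gamma}y_k$.

**Lemma 3.** *Fix a sector and $r\ge1$. There are a frame $(u_a)$, matrices $F_a\ge0$ on $R_x$ with $\sum_aF_a\le I$, and a partition of the basis of $R_x$ into groups, with the following properties.*

1. *The vectors have price at most $4000\sqrt r$, apart from vectors of total squared length at most $4/r$.*
2. *Each $F_a$ is supported on one group and has constant diagonal there. Each group $\Gamma$ satisfies $y_\Gamma\le10y_k$ for all $k\in\Gamma$.*
3. *With $Q_{ab}=u_b^*F_au_b$ and $w_a=\sum_bQ_{ab}=\operatorname{tr}F_aY_x$,*

$$\|u_a\|^2\le2w_a,\qquad\sum_{b\ne a}Q_{ab}\le\frac{w_a}5,\qquad\sum_{b\ne a}Q_{ba}\le\frac{w_a}5 .$$

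*Proof.* Call $j$ *cheap* if $c_j\le8$, and *dear* if $4000<c_j\le r$. By (3), the cheap indices have total weight at least $1/2$, and the dear ones have total weight at most $\eta=10^{-3}$.

*Allocation.* We place each dear index in exactly one structure of the following two kinds. Different structures will use disjoint sets of indices.

- A *star* consists of a cheap centre $k$ and dear leaves of total weight $0<s\le y_k$.
- A *fan* consists of one dear index $j$ and disjoint groups of nine cheap indices, of total weight at least $y_j$. In each group the smallest weight is at least $0.9$ times the largest.

If some cheap index has weight at least $\eta$, one star takes all the dear indices. Otherwise, sort the cheap indices by decreasing weight. Call the shortest initial segment of weight at least $1/4$ *heavy*, and let $y_*<\eta$ be the weight of its last member. The other cheap indices are *light*. Each has weight at most $y_*$, and together they have weight at least $1/4-\eta$.

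Dear indices of weight at most $y_*/2$ go into stars. Take the heavy indices $k$ in turn, and attach leaves to $k$ until their weight reaches $y_k/2$ or none remain. The load on $k$ never exceeds $y_k$. The heavy indices suffice because $1/8>\eta$.

The other dear indices go into fans. Divide the light indices into the classes $0.9^{i+1}y_*<y_k\le0.9^iy_*$ for $i\ge0$, and split each class into groups of nine. The leftover weight is at most $8y_*\sum_i0.9^i<0.08$, so the groups have total weight above $0.16$. Give each remaining dear $j$ groups until their weight reaches $y_j$. This uses weight at most $y_j+9y_*\le19y_j$. The groups suffice because $19\eta<0.16$.

The partition in the statement consists of the groups used in fans, with all other indices as singletons. A group of nine satisfies $y_\Gamma\le9\max_\Gamma y_k\le10\min_\Gamma y_k$.

*Stars.* With sums over the leaves, put

$$\mu=\sum_j\sqrt{y_j/s}\,|j\rangle,\qquad\lambda=\sum_j(y_j/s)|j\rangle,\qquad\alpha=\arcsin\big(\tfrac13\sqrt{s/y_k}\big).$$

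Let $U$ be the rotation in the plane of $|k\rangle$ and $\mu$ that sends $\mu$ to $\cos\alpha\,\mu+\sin\alpha\,|k\rangle$. For each index $a$ of the star, put $u_a=Y_x^{1/2}U|a\rangle$ and $F_a=|a\rangle\langle a|$. Then $\sum_au_au_a^*$ is the restriction of $Y_x$ to the star. Explicitly,

$$u_j=\sqrt{y_j}\Big(|j\rangle+\tfrac13|k\rangle-(1-\cos\alpha)\lambda\Big),\qquad u_k=\sqrt{y_k}\Big(\cos\alpha\,|k\rangle-\frac s{3y_k}\lambda\Big).$$

Here $w_a=y_a$ and $y_a\ge Q_{aa}\ge y_a\cos^2\alpha\ge\frac89y_a$. Since $\|\lambda\|_2\le\|\lambda\|_1=1$ and $1-\cos\alpha\le\frac19$, we also have $\sum_{b\ne a}Q_{ba}\le(\frac19+\frac1{81})y_a$. This gives property 3.

*Fans.* Write $y_j=\sum_\Gamma s_\Gamma$ over the groups of the fan, with $0\le s_\Gamma\le y_\Gamma$. Label the members of a group $\Gamma$ by $1,\dots,9$, and let $\zeta=e^{2\pi i/10}$. For $a=0,\dots,9$ put

$$z_a=\frac1{\sqrt{10}}\sum_{k=1}^9\zeta^{ak}|k\rangle,\qquad F_a=z_az_a^*,\qquad u_a=Y_x^{1/2}z_a+\sqrt{s_\Gamma/10}\,|j\rangle .$$

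These $F_a$ have constant diagonal on $\Gamma$ and sum to the projection onto $\Gamma$. Also $\sum_az_a=0$. Hence

$$\sum_au_au_a^*=\sum_{k\in\Gamma}y_k|k\rangle\langle k|+s_\Gamma|j\rangle\langle j| .$$

We have $w_a=y_\Gamma/10$ and $\|u_a\|^2\le2w_a$. Every $F_b$ annihilates $|j\rangle$, so $\sum_bQ_{ba}=\|Y_x^{1/2}z_a\|^2=w_a$. Finally,

$$Q_{aa}=\Big(\frac1{10}\sum_{k\in\Gamma}\sqrt{y_k}\Big)^2\ge0.81\min_\Gamma y_k\ge0.81\,w_a .$$

This gives property 3.

*Other indices.* Each index $j$ outside the stars and fans contributes $u_j=\sqrt{y_j}|j\rangle$ and $F_j=|j\rangle\langle j|$. This completes the frame, and properties 2 and 3 hold. The price of $u_j$ is at most $c_j$. Since $j$ is not dear, either $c_j\le4000$ or $c_j>r$. By (3), the indices with $c_j>r$ have total weight at most $4/r$.

*Prices in stars and fans.* Let $v$ be a normalized frame vector of a star or fan. It is supported on indices with $c_j\le r$, and the formulas above give $\|v\|_1\le4$. So $[v]\le4\sqrt r$. There is also a cheap index $k$ with $|v_k|\ge1/5$. In a star it is the centre. In a fan it is the heaviest member of the group, for which $|v_k|^2\ge1/18$. Take $\ell=|k\rangle/\bar v_k$. Then $[\ell]\le5\sqrt8<15$, and the price is at most $15(8\sqrt r+15)\le4000\sqrt r$. ∎

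### A.5 Construction of a Decoder

**Lemma 4.** *For every $r\ge1$ there is a decoder $d$ with*

$$\sum_xp_xf(Y_x,d\circ\phi)\le784\,\big(4000g\sqrt r+4/r\big).$$

*If $Y=\rho$, the right side can be replaced by $9g$.*

*Proof.* Put $\delta^2=4000g\sqrt r+4/r$. Lemmas 2 and 3 give

$$\omega_1=\sum_ap_x\,u_au_a^*\otimes t_a\quad\text{with}\quad d_B(\omega,\omega_1)\le\delta .$$

We use a second frame to show that $t_a$ depends little on $a$ within a sector.

*The second frame.* Fix a sector. Independently for each group $\Gamma$, draw a uniform sign $\epsilon_\Gamma$ and, independently of it, an index $k_\Gamma\in\Gamma$ with probabilities $y_k/y_\Gamma$. Put

$$v=\sum_\Gamma\epsilon_\Gamma\sqrt{y_\Gamma}\,|k_\Gamma\rangle .$$

This is a unit vector with $\mathbb Evv^*=Y_x$. Its possible values, scaled by the square roots of their probabilities, form a frame. By property 2,

$$v^*F_av=w_a\quad\text{for every value of }v\text{ and every }a\text{ in the sector}.\tag{4}$$

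Vectors in a Hilbert space satisfy $\mathbb E\|\sum_i\epsilon_iz_i\|^4\le3(\sum_i\|z_i\|^2)^2$. Property 2 and (3) give $\sum_\Gamma y_\Gamma c_{k_\Gamma}\le40$, so $\mathbb E\,[v]^4\le4800$. By Markov's inequality, $[v]^2>4000\sqrt r$ has probability at most $4/r$. Lemma 2 gives $t'_v\ge0$ such that

$$\omega_2=\sum_xp_x\,\mathbb E\,(vv^*\otimes t'_v)\quad\text{satisfies}\quad d_B(\omega,\omega_2)\le\delta,$$

where each expectation is taken in sector $x$. Put $\tau_x=\mathbb E\,t'_v$ and $\Omega=\sum_xp_xY_x\otimes\tau_x$.

*Comparing the frames.* Let $\mathcal M(\alpha)=\bigoplus_a\operatorname{tr}_R[(F_a\otimes I)\alpha]$. This map is a channel followed by the deletion of one block, so by (B1) it does not increase $d_B$. By (4), $\mathcal M(\omega_2)=\bigoplus_ap_xw_a\tau_x$. Also $\mathcal M(\omega_1)=\bigoplus_ap_xw_a\hat t_a$, where $\hat t_a=\sum_bQ_{ab}t_b/w_a$. Hence

$$\sum_ap_xw_a\,d_B(\hat t_a,\tau_x)^2\le4\delta^2.\tag{5}$$

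Put $D_a=d_B(t_a,\tau_x)$ and $D^2=\sum_ap_xw_aD_a^2$. Note that $Q_{ab}=0$ unless $a$ and $b$ lie in the same sector. Convexity, the triangle inequality and property 3 give

$$\sum_ap_xw_a\,d_B(t_a,\hat t_a)^2\le\sum_ap_x\sum_{b\ne a}Q_{ab}\,(2D_a^2+2D_b^2)\le\tfrac45D^2 .$$

With (5) and Minkowski's inequality this yields $D\le2\delta+\sqrt{4/5}\,D$, so $D\le19\delta$. Since $\Omega=\sum_ap_xu_au_a^*\otimes\tau_x$, (B1) gives

$$d_B(\omega_1,\Omega)^2\le\sum_ap_x\|u_a\|^2D_a^2\le2D^2 .$$

Therefore $d_B(\omega,\Omega)\le(1+19\sqrt2)\delta\le28\delta$.

If $Y=\rho$, then $[v]=\|v\|$ and every vector has price at most $1$. Use singleton groups, $u_j=\sqrt{y_j}|j\rangle$ and $F_j=|j\rangle\langle j|$. Both applications of lemma 2 then hold with $\delta^2=g$. Now $\hat t_j=t_j$, so (5) says that $d_B(\omega_1,\Omega)\le2\delta$. Thus $d_B(\omega,\Omega)^2\le9g$.

*Decoding.* Let $\varphi_x=\sum_j\sqrt{y_j}|j\rangle|j\rangle\in R_x\otimes\mathcal H_x$. Let $\xi_x\in\mathcal E\otimes\mathcal F$ purify $\tau_x$, with $\mathcal F$ large. Then $\sum_x\sqrt{p_x}\,\varphi_x\otimes\xi_x$ purifies $\Omega$. By (B2) and the orthogonality of the $R_x$, there is an isometry $U:\mathcal K\to\mathcal H\otimes\mathcal F$ with

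$$\sum_xp_x\|U\Psi_x-\varphi_x\otimes\xi_x\|^2=d_B(\omega,\Omega)^2 .$$

Let $d(\sigma)$ be the block diagonal part of $\operatorname{tr}_{\mathcal F}U\sigma U^*$. Then $f(Y_x,d\circ\phi)$ is the squared distance from $U\Psi_x$ to the subspace $\varphi_x\otimes\mathcal E\otimes\mathcal F$. It is therefore at most $\|U\Psi_x-\varphi_x\otimes\xi_x\|^2$. ∎

### A.6 From Fidelity to Deficiency

Converting fidelity to trace distance usually costs a square root. There is no such cost when the fidelity is high for all admissible states.

**Lemma 5.** *Let $\Lambda$ be a channel from $\mathcal H_x$ to $\mathcal H$ with block diagonal output. Suppose $f(Y,\Lambda)\le\epsilon$ for every admissible state $Y$ on $\mathcal H_x$. Then there is a unitary $U_x$ on $\mathcal H_x$ with the following property. If $U$ is any block diagonal unitary whose block in sector $x$ is $U_x$, and $\Lambda'=U\Lambda(\cdot)U^*$, then*

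$$\|\psi_{\rho_x}-(\Lambda'\otimes\mathrm{id})(\psi_{\rho_x})\|_1\le9\epsilon .$$

*Proof.* Write $\rho$ for $\rho_x$. Choose Kraus operators $K_i$ for $\Lambda$, each with range in one sector. After a unitary mixing of those with range in $\mathcal H_x$, we may assume that $K_0$ (possibly zero) has range in $\mathcal H_x$ and that $\operatorname{tr}K_i\rho=0$ for all $i\ne0$. Put $E=I-K_0^*K_0=\sum_{i\ne0}K_i^*K_i$. For any state $Y$ on $\mathcal H_x$,

$$f(Y,\Lambda)=\sum_i\|(K_i-\kappa_i)Y^{1/2}\|_2^2,\qquad\kappa_i=\operatorname{tr}K_iY.\tag{6}$$

Taking $Y=\rho$ gives $\operatorname{tr}\rho E\le\epsilon$.

Let $\sigma=\rho^{1/2}(I-E)\rho^{1/2}$. We claim that $d_B(\rho,\sigma)\le4\epsilon$. In the basis of (B3),

$$d_B(\rho,\sigma)^2\le\chi^2:=\sum_k(\rho_{kk}-\sigma_{kk})^2/\rho_{kk}.$$

We may assume $\chi>0$. Let $H$ be diagonal with entries $(\rho_{kk}-\sigma_{kk})/(\chi\rho_{kk})$, and put $S=|\rho^{1/2}H\rho^{1/2}|$. Then

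$$\chi=\operatorname{tr}E\rho^{1/2}H\rho^{1/2}\le\operatorname{tr}ES,\qquad\operatorname{tr}S^2\rho^{-1}=\operatorname{tr}\rho H^2=1 .$$

By Cauchy–Schwarz, $\operatorname{tr}S\le1$. The state $Y=(\rho+S)/(1+\operatorname{tr}S)$ satisfies $\|\rho^{-1/2}Y\|_2\le2$, so it is admissible. Take $\kappa_i$ as in (6) for this $Y$. For $i\ne0$,

$$|\kappa_i|=|\operatorname{tr}(K_i-\kappa_i)\rho|\le\|(K_i-\kappa_i)\rho^{1/2}\|_2,$$

and hence

$$\|K_iS^{1/2}\|_2\le\|(K_i-\kappa_i)S^{1/2}\|_2+\|(K_i-\kappa_i)\rho^{1/2}\|_2 .$$

Squaring, summing over $i\ne0$ and using (6) gives $\operatorname{tr}ES\le2(1+\operatorname{tr}S)f(Y,\Lambda)\le4\epsilon$. This proves the claim.

Since $(K_0\rho^{1/2})^*(K_0\rho^{1/2})=\sigma$, polar decomposition provides a unitary $U_x$ with

$$\|U_xK_0\rho^{1/2}-\rho^{1/2}\|_2=d_B(\rho,\sigma)\le4\epsilon .$$

So the contraction $U_xK_0$ moves a purification of $\rho$ by at most $4\epsilon$. Its contribution to $(\Lambda'\otimes\mathrm{id})(\psi_\rho)$ is then within $8\epsilon$ of $\psi_\rho$ in trace norm. The other Kraus operators contribute a positive semidefinite matrix of trace $\operatorname{tr}\rho E\le\epsilon$. ∎

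### A.7 Proof of Theorem 3

Lemma 4 with $Y=\rho$ gives $e\le9G/\ln2\le13G$.

For the middle inequality, take any $(\sigma_\theta)$ with sum $\rho$. Its blocks in sector $x$ arise from $p_x\psi_{\rho_x}$ by a measurement on the purifying system. The trace norm contracts under channels, so a decoder attaining $\Delta$ satisfies

$$\sum_\theta\|\sigma_\theta-(d\circ\phi)(\sigma_\theta)\|_1\le\Delta .$$

Decoding and then applying the best rule for the raw data raises the risk by at most $\|L\|_\infty\Delta$.

For the last inequality, fix $r\ge1$. The function $\sum_xp_xf(Y_x,d\circ\phi)$ is continuous, concave in $(Y_x)$ and affine in $d$. Both arguments range over compact convex sets. By lemma 4 and the minimax theorem, a single decoder $d$ satisfies

$$\sum_xp_x\max_{Y_x\text{ admissible}}f(Y_x,d\circ\phi)\le784\,\big(4000g\sqrt r+4/r\big).$$

Apply lemma 5 in each sector, and follow $d$ by the unitary $\bigoplus_xU_x$. This gives

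$$\Delta\le7056\,\big(4000g\sqrt r+4/r\big).$$

If $g=0$, let $r\to\infty$. If $0<500g\le1$, take $r=(500g)^{-2/3}$ to obtain

$$\Delta\le7056\cdot12\,(500g)^{2/3}\le10^7G^{2/3}.$$

If $500g>1$, the same bound follows from $\Delta\le2$. ∎

### A.8 Proof of Theorem 4

*The deficiency.* Take the purification $\sqrt{1-q^2}|00\rangle+q|11\rangle$, with the data first. For a decoder $d$, put $b=\langle1|d(|1\rangle\langle1|)|1\rangle$. Complete positivity gives $|\langle0|d(|0\rangle\langle1|)|1\rangle|\le\sqrt b$.

Consider the matrix $\psi_\rho-((d\circ\phi)\otimes\mathrm{id})(\psi_\rho)$. Its $(10,10)$ entry has modulus at least $(1-q^2)qb$. Its $(00,11)$ entry has modulus at least $q\sqrt{1-q^2}(1-\sqrt b)$. The first bound exceeds $q/6$ when $b\ge1/4$, and the second does when $b<1/4$. So $\Delta\ge q/6$.

*The gap.* Take a learning problem with $\|L\|_\infty\le1$, and put $C_a=\sum_\theta L(\theta,a)\sigma_\theta$. Then $-\rho\le C_a\le\rho$, so $C_a=\rho^{1/2}B_a\rho^{1/2}$ with $B_a$ a contraction. Writing superscripts for matrix entries, we get

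$$|C_a^{01}|\le q,\qquad|C_a^{11}|\le q^2,\qquad\|C_a|1\rangle\|\le q .$$

By repeating actions, we may take an optimal measurement of the form $m_am_a^*$ with $m_a=(\alpha_a,\beta_a)\ne0$. Here $\sum_a|\alpha_a|^2=\sum_a|\beta_a|^2=1$. The optimality conditions (Holevo, 1973; Yuen et al., 1975) state that $\Upsilon=\sum_aC_am_am_a^*$ is Hermitian, that $S_a=C_a-\Upsilon\ge0$, and that $S_am_a=0$. The value of the problem is $\operatorname{tr}\Upsilon$.

By Cauchy–Schwarz, $|\Upsilon^{10}|$ and $|\Upsilon^{11}|$ are at most $\sqrt2q$. So $|S_a^{01}|$ and $S_a^{11}$ are at most $3q$. From $S_am_a=0$ we get

$$S_a^{00}|\alpha_a|\le3q|\beta_a|.\tag{7}$$

Hence $\sum_a|\alpha_a|^2S_a^{00}\le3q$, and some action $o$ has $S_o^{00}\le3q$.

Apply the same measurement to the features. On outcome $a$, play $a'=a$ if $|\alpha_a|\ge\sqrt q|\beta_a|$, and play $a'=o$ otherwise. By (7), $\operatorname{tr}S_{a'}\le6\sqrt q$ in both cases. The excess risk of this rule is

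$$\sum_am_a^*\phi(S_{a'})m_a\le\sum_am_a^*S_{a'}m_a+q\sum_a|\beta_a|^2\operatorname{tr}S_{a'} .$$

The second term is at most $6q^{3/2}$. In the first sum only outcomes with $|\alpha_a|<\sqrt q|\beta_a|$ contribute. For these, since $S_o-S_a=C_o-C_a$,

$$m_a^*S_om_a=m_a^*(S_o-S_a)m_a\le3q|\alpha_a|^2+4q|\alpha_a||\beta_a|+2q^2|\beta_a|^2\le9q^{3/2}|\beta_a|^2 .$$

The total is at most $15q^{3/2}$. ∎

### A.9 Proof of Theorem 5

Take one sector $\mathbb C^{n+1}$, let $P=I-|0\rangle\langle0|$, and put

$$\rho=\tfrac12|0\rangle\langle0|+\tfrac1{2n}P,\qquad\phi(\sigma)=P\sigma P+(I-P)\sigma(I-P).$$

For every decoder, $((d\circ\phi)\otimes\mathrm{id})(\psi_\rho)$ is block diagonal for the corresponding splitting of the purifying system. The block diagonal part of $\psi_\rho$ has operator norm $1/2$. So the entanglement fidelity is at most $1/2$, and $e\ge1/2$.

Any experiment can be written as $\sigma_\theta=\rho^{1/2}B_\theta\rho^{1/2}$, with $B_\theta\ge0$ and $\sum_\theta B_\theta=I$. Then

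$$\|\sigma_\theta-\phi(\sigma_\theta)\|_1=2\|P\sigma_\theta|0\rangle\|=n^{-1/2}\|PB_\theta|0\rangle\|\le\sqrt{B_\theta^{00}/n}.$$

By Cauchy–Schwarz, these sum to at most $\sqrt{|\Theta|/n}$. Applying the best rule for the raw data directly to the features therefore raises the risk by at most $\|L\|_\infty\sqrt{|\Theta|/n}$. ∎
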